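# The Sample Complexity of Split Scoring Functions That Respect Data Processing

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree learner chooses a split by computing one number from the feature–label contingency table of each candidate. With $a$ feature values and $K$ classes, the best estimators of information gain need order $aK/\ln(aK)$ samples. We ask how many samples are needed if the scoring function is arbitrary and is required only to rank each feature above those of its noisy copies that lose a fixed amount of information.

When $a$ and $K$ are polynomially related, we show that the sample size needed for vanishing worst-case error probability is $aK^{2/3+o(1)}$. The upper bound is attained by regrouping the branches into equal bins and minimizing a plug-in entropy, which we do by exhaustive search. The lower bound holds for every function of the table. We also show that no concave impurity can be estimated to the accuracy of its own separation margin from $aK^{1-\eta}$ samples, for any fixed $\eta>0$.

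## 1 Introduction

Algorithms such as ID3 [1] and CART [2] grow a tree by scoring each candidate split separately and keeping the highest score. The usual scores estimate the decrease of a concave impurity, such as entropy or the Gini index. They are unreliable on sparse tables. In particular, an irrelevant feature with many values can outscore a relevant one [3, 4].

One remedy is to estimate the same quantity better. Nowozin [5] proposed this for information gain. Zhu, Jiao, Han and Weissman [6] proved that a minimax rate-optimal estimator finds the more informative of two features once $n\gg aK/\ln(aK)$, and argued that the plug-in estimator needs $n\gg aK$. Information gain, however, is itself a design choice. Their result leaves open whether another criterion could work with far fewer samples, and what limit applies to all criteria.

To compare all criteria we need a notion of mistake on which they agree. Blackwell's order [7] supplies one. If a feature $B$ can be simulated by passing a feature $A$ through a channel, then $A$ is at least as good as $B$ for every loss function and every concave impurity. We count it as a mistake to prefer $B$ when the channel destroys at least $\delta$ nats of information. An irrelevant feature can be simulated from any other, so the classical failure above is included.

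### 1.1 Main contributions

For fixed $\delta$, and with $a$ and $K$ polynomially related, we prove the following.

1. An explicit scoring function avoids mistakes with high probability when $n\gg aK^{2/3}\ln K$. For $a=K=k$ this is $k^{5/3}\ln k$, compared with $k^2/\ln k$ for optimal estimation of information gain.
2. The exponent is optimal. If $n\le aK^{2/3-\eta}$, every scoring function has worst-case mistake probability at least a constant $c>0$, which may depend on $\eta$.
3. The saving cannot come from accurately estimating some other concave impurity. That requires $aK^{1-o(1)}$ samples.

Our requirement is weaker than the one in [6]. Two features that are not ordered in Blackwell's sense may be ranked either way. The results concern sample size, and our evaluation of the score takes time exponential in $a$.

## 2 Preliminaries

Notation: $[m]=\{1,\dots,m\}$, and entropies are in nats. We write $x\lesssim y$ for $x=O(y)$, $x\asymp y$ if both directions hold, and $x\gg y$ if $x/y\to\infty$. Total variation distance is denoted by $\mathrm{TV}$.

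### 2.1 Split scoring functions

The label $Y$ takes values in $[K]$ and each feature takes values in $[a]$. From $n$ independent observations, a feature $A$ gives the $a\times K$ table $N_A$ of counts of $(A,Y)$. A *scoring function* is any map $\sigma$ from tables to real numbers. It may depend on $a,K,n$ and $\delta$.

We call $B$ a *$\delta$-garbling* of $A$ if

$$P_{BY}(b,y)=\sum_v P_{AY}(v,y)W_{vb}\ \text{ for some stochastic matrix } W,\qquad I(Y;A)-I(Y;B)\ge\delta .$$

The worst-case probability of a mistake is

$$\mathrm{Err}(\sigma,n,\delta)=\sup\ \mathbb P\big(\sigma(N_B)\ge\sigma(N_A)\big).$$

The supremum is over all laws of $(Y,A,B)$ under which $B$ is a $\delta$-garbling of $A$. Both tables come from the same observations, as they do at a node of a tree.

### 2.2 Estimation and testing on large alphabets

Estimating entropy on $S$ symbols takes order $S/\ln S$ samples [8, 9, 10]. The lower bounds use priors with matching moments, as ours do. Testing whether two distributions on $K$ symbols are equal takes order $K^{2/3}$ samples [11, 12, 13]; see [14] for high confidence and [15] for an entropy version. From that literature we take the device of hiding light symbols behind heavier ones.

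For a Markov chain $Y-A-B$, the two features can be ordered by a conditional independence test. On alphabets of size $k$ this takes $k^{7/4}$ samples up to logarithms [16, 17]. Such a test uses the joint table of both features. Our score needs polynomially fewer samples and uses one feature at a time.

Kong [18] studies dependence measures that obey the data processing inequality and have exactly unbiased estimators. Sabato and Shalev-Shwartz [19] rank features by the risk of a trained predictor, which need not respect Blackwell's order.

Our score draws on three earlier ideas. Equalizing sample sizes before comparing diversity is known as rarefaction [20]. Optimizing plug-in information over grids underlies the maximal information coefficient [21]. A plug-in statistic can also be an optimal test in a regime where it is a poor estimator [22].

## 3 Theoretical results

For a distribution $\pi$ on $[a]$ and an integer $T\ge a$, let $\mathcal W(\pi)$ be the polytope of channels from the support of $\pi$ to $[T]$ that map $\pi$ to the uniform distribution.

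---

**Algorithm 1** Regrouped entropy score $\sigma_T(N)$

1. Let $\hat\pi$ be the empirical distribution of the feature.
2. For each vertex $W$ of $\mathcal W(\hat\pi)$, send the observations independently to $T$ bins. An observation with feature value $v$ goes to bin $j$ with probability $W_{vj}$. Let $\hat H(W)$ be the plug-in entropy of the (bin, label) pairs, averaged over this randomization.
3. Return $-\min_W\hat H(W)$.

---

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $a,K\ge2$, $0<\delta\le1$, $T=\lceil 4a/\delta\rceil$ and*

$$n\ge C\delta^{-3}a\big(K^{2/3}\ln(en)+\ln^3(en)\big).\tag{1}$$

*For any $m$ features with any joint law, with probability at least $1-mn^{-4a}$, the score $\sigma_T$ ranks each of them strictly above all of its $\delta$-garblings among them. In particular, $\mathrm{Err}(\sigma_T,n,\delta)\le 2n^{-4a}$.*

The proof is in Appendix A. The failure probability is small enough to cover whole trees, each viewed as the feature that returns the leaf.

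**Corollary 1.** *Consider all binary trees with at most $a$ leaves built from a fixed list of $d\le n$ tests on an input $X$. Suppose that $Y$ is independent of $X$ given the leaf of one such tree. Under the conditions of Theorem 1, with probability at least $1-n^{-2a}$, the highest-scoring tree $\hat\tau$ satisfies $I(Y;X\mid\hat\tau(X))<\delta$.*

Indeed, there are at most $(4d)^a\le n^{2a}$ trees, and each one violating the conclusion is a $\delta$-garbling of the true tree.

The next theorem, proved in Appendix B, shows that no score has a better exponent.

**Theorem 2.** *Fix $\eta>0$ and $\gamma\ge1$. There is $c=c(\eta,\gamma)>0$ such that, for every fixed $\delta>0$ and all sufficiently large $K$, if*

$$K^{1/\gamma}\le a\le K^{\gamma}\qquad\text{and}\qquad n\le aK^{2/3-\eta},$$

*then every scoring function has $\mathrm{Err}(\sigma,n,\delta)\ge c$. This holds even if the supremum is restricted to Markov chains $Y-A-B$.*

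Finally, let $G$ be a concave function on the distributions on $[K]$, and write

$$G(Y|A)=\sum_v P_A(v)\,G(P_{Y|A=v}).$$

We say that $G$ has *unit margin* if $G(Y|B)-G(Y|A)\ge1$ whenever $B$ is a $\delta$-garbling of $A$. By compactness, every continuous strictly concave impurity can be scaled to have unit margin. Appendix C proves the following.

**Theorem 3.** *Fix $\delta,\eta>0$ and $\gamma\ge1$. Let $K\to\infty$ with $K^{1/\gamma}\le a\le K^\gamma$ and $n\le aK^{1-\eta}$. For every sequence of concave impurities $G$ with unit margin,*

$$\inf_{\hat G}\ \sup_{P_{AY}}\ \mathbb E\big|\hat G(N_A)-G(Y|A)\big|\to\infty .$$

In contrast, Lemmas 1 and 2 below show that the criterion behind Algorithm 1, scaled to unit margin, is estimated with vanishing error once $n\gg aK^{2/3}\ln K$.

## 4 Discussion

The exponent can be read off from the upper bound. With $s\le K$ observations per bin, the plug-in entropy is badly biased. Its expectation is nevertheless concave, and a loss of information changes it by at least order $s/K$. Searching over regroupings costs about $s^{-1/2}$ in fluctuations. The two balance at $s=K^{2/3}$.

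The lower bound uses the fact that a score induces a transitive ranking. We construct one data set with features $A_0,\dots,A_{\ell-1}$ and $A_\ell=A_0$, in which each consecutive pair looks like a sample of a feature and its $\delta$-garbling. No score can decrease all the way around this cycle.

Theorem 2 does not constrain procedures that examine two features jointly. Theorem 3 concerns estimation accuracy, and does not exclude impurity estimates whose large errors cancel between candidates.

## 5 Conclusion

For polynomially related alphabets, the best scoring function needs $K^{2/3+o(1)}$ samples per branch to rank features above their $\delta$-garblings with vanishing error. Estimating a concave impurity to within its margin needs $K^{1-o(1)}$. It remains open whether a score computable in polynomial time attains the smaller exponent.

## A Proof of Theorem 1

Put $\lambda=\ln(en)$. By (1) we may assume $n\ge T$. For a law $Q$ on $[T]\times[K]$, let $\mathcal H(Q)$ be the expected plug-in entropy of $n$ independent draws from $Q$. Write $PW$ for the law of $(Z,Y)$ when $(A,Y)\sim P$ and $Z$ is the output of $W$ on $A$. Define

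$$\Gamma(P)=\min_{W\in\mathcal W(P_A)}\mathcal H(PW).$$

The polytope $\mathcal W(\pi)$ is given by nonnegativity and at most $a+T$ equations. Each vertex therefore has at most $a+T$ nonzero entries and is determined by their positions. So there are at most $(aT)^{a+T}\le n^{4T}$ vertices.

If column $j$ of a vertex has $d_j$ nonzero entries, then $H(A|Z)\le T^{-1}\sum_j\ln d_j\le T^{-1}\sum_j(d_j-1)\le a/T$. Hence every vertex satisfies

$$H(Y|Z)\le H(Y|A)+a/T.\tag{2}$$

**Lemma 1.** *The function $\mathcal H$ is concave. Let $\tau=\delta^2/100$ and $\kappa=\frac12\min\{1,\tau n/(TK)\}$. If $B$ is a $\delta$-garbling of $A$, then $\Gamma(P_{BY})-\Gamma(P_{AY})\ge\kappa\delta/4$.*

*Proof.* We have $\mathcal H(Q)=\sum_{j,y}\varphi(Q_{jy})$, where $\varphi$ is the degree-$n$ Bernstein polynomial of $-x\ln x$. The second forward difference of $i\ln i$ equals $\int_0^1\!\int_0^1(i+u+v)^{-1}du\,dv\ge1/(i+1)$. With $X\sim\mathrm{Bin}(n-2,x)$, Jensen's inequality gives

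$$-\varphi''(x)\ge(n-1)\,\mathbb E\frac1{X+1}\ge\frac1{2(x+1/n)}\ge\frac{\kappa}{x+\tau/(TK)}.$$

Let $\tilde Q$ be the mixture of $Q$ and the uniform law, with weight $\tau$ on the latter. As a function of $x=Q_{jy}$, each term of $H(\tilde Q)$ has second derivative at least $-1/(x+\tau/(TK))$. Thus both $\mathcal H(Q)$ and $\mathcal H(Q)-\kappa H(\tilde Q)$ are concave. Also, with $h$ the binary entropy,

$$0\le H(\tilde Q)-(1-\tau)H(Q)-\tau\ln(TK)\le h(\tau)\le2\sqrt\tau=\delta/5.\tag{3}$$

Compose the channel from $A$ to $B$ with an optimal channel for $\Gamma(P_{BY})$. The result $W_0$ belongs to $\mathcal W(P_A)$, so it is a convex combination $\sum_{i\ge1}\theta_iW_i$ of vertices. Put $Q_i=P_{AY}W_i$. Data processing and (2) give

$$H(Q_0)\ge\ln T+H(Y|B),\qquad H(Q_i)\le\ln T+H(Y|A)+\delta/4\quad(i\ge1).$$

By concavity and (3),

$$\begin{aligned}
\Gamma(P_{BY})-\Gamma(P_{AY})&\ge\mathcal H(Q_0)-\sum_i\theta_i\mathcal H(Q_i)\\
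&\ge\kappa\Big[H(\tilde Q_0)-\sum_i\theta_iH(\tilde Q_i)\Big]\ge\kappa\Big[(1-\tau)\frac{3\delta}4-\frac\delta5\Big]\ge\frac{\kappa\delta}4.\qquad\square
\end{aligned}$$

**Lemma 2.** *With probability at least $1-n^{-T}$, we have $|\sigma_T(N_A)+\Gamma(P_{AY})|\le5\lambda^{3/2}\sqrt{T/n}$.*

*Proof.* The increments of $i\ln i$ on $\{0,\dots,n\}$ lie in $[0,\lambda]$. Changing one observation therefore changes a plug-in entropy by at most $\lambda/n$ (compare [23]). In particular, $\mathcal H$ is $\lambda$-Lipschitz in total variation.

Put $r=\sqrt{3T\ln n/n}$ and condition on the observed feature values. By McDiarmid's inequality, every vertex $W$ of $\mathcal W(\hat\pi)$ has $\hat H(W)$ within $\lambda r$ of its conditional mean, except with total probability $2n^{4T}n^{-6T}$.

Let $P'$ have feature marginal $\hat\pi$ and the true conditional law $P_{Y|A}$. The conditional mean of $\hat H(W)$ is the expected plug-in entropy with exactly $n\hat\pi_v$ observations of each value $v$. The quantity $\mathcal H(P'W)$ is the same expectation with multinomial counts. These two samples can be coupled to differ in at most $\frac12\sum_v\sqrt{n\hat\pi_v}\le\frac12\sqrt{an}$ observations on average. Since $\mathcal H$ is concave, $\Gamma(P')$ is attained at a vertex. Hence

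$$|\sigma_T(N_A)+\Gamma(P')|\le\lambda\big(r+\tfrac12\sqrt{a/n}\big).$$

Next, couple $A\sim P_A$ and $A'\sim\hat\pi$ maximally. A uniform $Z$ generated from $A$ defines a channel from $A'$ to $Z$ in $\mathcal W(\hat\pi)$, and the two resulting laws of (bin, label) are within $\mathrm{TV}(P_A,\hat\pi)$. The same holds in the other direction, so

$$|\Gamma(P')-\Gamma(P_{AY})|\le\lambda\,\mathrm{TV}(P_A,\hat\pi).$$

By McDiarmid's inequality, this distance is at most $r+\frac12\sqrt{a/n}$ except with probability $n^{-6T}$. Adding the bounds proves the lemma. $\square$

Since $T\le5a/\delta$, condition (1) with $C$ large gives

$$\min\{1,\tau n/(TK)\}\,\delta\sqrt{n/T}>80\lambda^{3/2}.$$

The gap in Lemma 1 thus exceeds twice the error in Lemma 2. A union bound over the $m$ features completes the proof. $\square$

## B Proof of Theorem 2

We first build one block of a Poisson table. Starting from a single row, we alternate garblings with nearly undetectable changes of prior until the rows carry much information. Merging the rows then closes a cycle.

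Choose an even integer $J$ such that

$$\frac{J-3}{3J/2+11}>\frac23-\eta,\qquad\frac3{3J/2+11}<\frac1\gamma .$$

Set

$$M=\lfloor K^{1/(3J/2+11)}\rfloor,\quad s=M^J,\quad\epsilon=s^{-1/2},\quad\theta=s/K,\quad R=2M^3 .$$

Then $M^{11}\theta\le\epsilon$. Choose a constant integer $L\ge2$ with $K^{\gamma+1}M^{-L/2}\to0$. Both $J$ and $L$ depend only on $\eta$ and $\gamma$. A further constant $D$ will be chosen at the end, and asymptotic notation may depend on it. A quantity is *negligible* if it is $O(KM^{-L/2})$. A sum of $O(a)$ negligible terms tends to zero.

### B.1 Blocks and moves

A *profile* is a function $u:[0,1)\to[-1,1/\epsilon]$ with $\int u^2\le1/M$, together with an ordered partition of $[0,1)$ into $R$ cells, possibly empty, on which $u$ is constant. A *state* is a random profile.

Independently, each label $y$ is *heavy* with probability $\theta$ and *light* otherwise. A heavy label receives two independent variables:

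- $w_y$, uniform on $[L+1]$;
- $\xi_y=\zeta_y-\mathbb E\zeta_y\in\mathbb R^D$, where $\zeta_y$ is drawn uniformly from $\{0,1/L,\dots,1\}^D$ with probability $\epsilon$, and is zero otherwise.

A *block* consists of $D$ copies of $[0,1)$, called strips. They carry profiles $u_1,\dots,u_D$ that are independent of the label variables. The block has one row for each cell $I$ of each strip $k$, with intensities

$$\Lambda_{(k,I),y}=\begin{cases}|I|\,\theta,&y\text{ light},\\ |I|\,\big(w_y+u_k(I)\xi_{yk}\big)/M,&y\text{ heavy}.\end{cases}\tag{4}$$

These are nonnegative because $-\epsilon\le\xi_{yk}\le1$. Given $\Lambda$, the block's *table* has independent Poisson entries with these means.

Let $F_u(z)=\sup_{|E|=z}\int_Eu$. Write $u\succeq u'$ if $\int u=\int u'$ and $F_u\ge F_{u'}$. By the Hardy–Littlewood–Pólya–Blackwell theorem [7], there is then a stochastic matrix $W$ with

$$|I'|=\sum_I|I|W_{II'},\qquad|I'|u'(I')=\sum_I|I|u(I)W_{II'}.$$

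Since (4) is affine in $u$, the rows for $u'$ are obtained by passing the rows for $u$ through $W$. In particular, partitions can be changed freely.

For states, write $u\approx u'$ if placing either one on a strip gives table laws at negligible distance, uniformly over fixed profiles on the other strips. A *move* from $u$ to $u''$ means that $u\succeq u'$ almost surely under some coupling and $u'\approx u''$.

Write $u\rightsquigarrow u'$ if at most $C$ moves lead from $u$ to a mixture in which $u'$ has weight at least $1/C$. Here $C$ must depend only on $\eta$ and $\gamma$, and not on $D$. Moves can be applied to one component of a mixture, so a bounded number of such relations can be composed.

We use the following rule.

**(★)** *Suppose that $u\succeq v_i$ almost surely for each $i$, that $\sum c_i=1$, and that $\sum|c_i|\le C(\eta,\gamma)$. If the table law for $v$ is negligibly far from $\sum_ic_i\cdot(\text{table law for }v_i)$, uniformly over the other strips, then $u\rightsquigarrow v$.*

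To see this, let $c^+=\sum_ic_i^+$. From $u$ we can pass to the mixture of the $v_i$ with weights $c_i^+/c^+$. This mixture is $\approx$ the mixture that gives weight $1/c^+$ to $v$ and weight $c_i^-/c^+$ to $v_i$.

**Lemma 3.** *Fix a partition and the profiles on the other strips.*

*(i) If $\int u^2\le M^{-L}$, then $0\approx u$.*

*(ii) Let $\Delta$ be a signed measure on profiles, with variation norm $O(1)$, that annihilates all polynomials of degree at most $L$ in the values of $u$. Then the $\Delta$-mixture of table laws has negligible variation norm.*

*Proof.* Reveal the heavy labels and the $w_y$. Take as reference the law with zero functions on all strips, and let $\mathcal L$ denote likelihood ratios.

For Poisson means $x,x'$ and reference mean $x_0$, the likelihood ratios have inner product $\exp((x-x_0)(x'-x_0)/x_0)$. So two tuples of profiles with $z_k=\int u_ku_k'$ give

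$$\mathbb E[\mathcal L\mathcal L']=\Big(1-\theta+\theta\,\mathbb E\exp\sum_k\frac{\xi_k\xi_k'z_k}{Mw}\Big)^K,$$

where $\xi'$ is an independent copy of $\xi$. This power series in $z$ has nonnegative coefficients, since the moments of $\xi$ enter squared. Every mixed moment of positive order is at most $\epsilon$ in absolute value. The coefficients therefore sum to at most $\exp(s\epsilon^2(e^{D/M}-1))\le2$.

On the fixed strips, $z_k\in[0,1]$. Hence, on the remaining strip,

$$\mathbb E[\mathcal L_u\mathcal L_{u'}]=\sum_{d\ge0}\phi_d\langle u,u'\rangle^d,\qquad\phi_d\ge0,\quad\sum_d\phi_d\le2 .$$

For (i), this gives $\|\mathcal L_u-\mathcal L_0\|_2^2\le2\int u^2$. For (ii), the terms with $d\le L$ vanish on integration and $|\langle u,u'\rangle|\le1/M$. Thus $\|\int\mathcal L_u\,d\Delta\|_2^2=O(M^{-L-1})$. The $L^2$ norm bounds the $L^1$ norm. $\square$

### B.2 Amplifying a profile

Let $f_j=M^j\mathbf 1_{[0,M^{-j})}$ and $e_j=f_j-1$. If the $g_k$ are step probability densities with $g_k\le M^{j_k}$, and $0\le\alpha_k\le\alpha_k'$, then

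$$\sum_k\alpha_k'e_{j_k}\succeq\sum_k\alpha_k(g_k-1).\tag{5}$$

This holds because $\int_E(g_k-1)\le\int_0^{|E|}e_{j_k}$, and the right side is nonnegative.

Call $(\alpha,j)$ *small* if $1\le j\le J+3$ and $0<\alpha\le M^{-3-j/2}$. In that case, any sum $\sum\alpha_k(g_k-1)$ with $\alpha_k\ge0$, $\sum\alpha_k\le M\alpha$ and $g_k\le M^j$ has values in $[-1,1/\epsilon]$ and $L^2$ norm at most $M^{-2}$. All functions in the next two proofs have this form, so they are valid profiles.

**Lemma 4 (widening).** *Let $c_0=1/(4(J+3)\sqrt{L+1})$. If $(\alpha,j)$ is small and $j\ge3$, then $\alpha e_j\rightsquigarrow c_0M\alpha\,e_{j-2}$.*

*Proof.* Put $\beta=c_0M\alpha$, $\alpha_i=(1-i/j)\alpha$ and $v_i=\alpha_ie_j+\beta e_i$. Then $v_0=\alpha e_j$ and $v_{j-2}\succeq\beta e_{j-2}$. It suffices to prove $v_i\rightsquigarrow v_{i+1}$ for $0\le i\le j-3$.

Cut $[0,M^{-i})$ into $M^3$ equal intervals. Let $g_1,g_2,\dots$ be the uniform densities on independently and uniformly chosen intervals, so that $\mathbb Eg_k=f_i$. Put $m_*=M^2-1$ and $\alpha'=\alpha_i-\alpha/(2j)$. For $1\le m\le m_*$, define

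$$\begin{aligned}
U_m&=\alpha'e_j+\beta e_i+\frac{\beta}{\sqrt{mm_*}}\sum_{k\le m}(g_k-f_i)\\
&=\alpha'e_j+\beta(1-\rho)e_i+\beta\rho(\bar g-1),
\end{aligned}$$

where $\rho=\sqrt{m/m_*}$ and $\bar g=m^{-1}\sum_{k\le m}g_k\le M^j$. These states share a partition with at most $M^3+2$ cells. For $m\le L+1$ we have $\beta\rho\le\alpha/(2j)$, so (5) gives $v_i\succeq U_m$.

Expand a mixed moment of order $d$ of $m^{-1/2}\sum_k(g_k-f_i)$. Terms in which some index occurs exactly once vanish. The rest are constant multiples of $m^{-d/2}m(m-1)\cdots(m-r+1)$ with $r\le d/2$. Consequently, for every polynomial $p$ of degree at most $L$, the expectation $\mathbb Ep(U_m)$ is a polynomial of degree at most $L$ in $m^{-1/2}$. Lagrange interpolation gives

$$\mathbb Ep(U_{m_*})=\sum_{m=1}^{L+1}c_m\,\mathbb Ep(U_m),$$

with coefficients that do not depend on $p$, sum to one, and are bounded in terms of $L$. Lemma 3(ii) and (★) yield $v_i\rightsquigarrow U_{m_*}$.

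It remains to check that $U_{m_*}\succeq v_{i+1}$. The function $F_{U_{m_*}}$ is concave, and $F_{v_{i+1}}$ is piecewise linear with corners at $z_1=M^{-j}$ and $z_2=M^{-i-1}$. Both vanish at $0$ and $1$, so we need only compare them at the corners. Taking $E=[0,z_1)$ gives

$$F_{U_{m_*}}(z_1)-F_{v_{i+1}}(z_1)\ge\frac\alpha{2j}(1-z_1)-\beta M^{i+1-j}>0 .$$

The supports of $f_j$ and $\bar g$ have total measure at most $M^{-j}+m_*M^{-i-3}\le z_2$. Hence

$$F_{U_{m_*}}(z_2)=(\alpha'+\beta)(1-z_2)\ge(\alpha_{i+1}+\beta)(1-z_2)=F_{v_{i+1}}(z_2).\qquad\square$$

**Lemma 5 (narrowing).** *If $(\alpha,J+3)$ is small, then $\alpha e_{J+1}\rightsquigarrow\alpha e_{J+3}$.*

*Proof.* Let $E=[0,2M^{-J-1})$. Given probability vectors $p>0$ and $q$ of the same length, cut $E$ into consecutive intervals of lengths $p_v|E|$. Let $g$ spread mass $q_v$ uniformly on interval $v$, and put $u_{p,q}=\alpha(g-1)$. The complement of $E$ is the first cell. The intervals receive distinct, uniformly random indices from $\{2,\dots,R\}$.

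Call $(p,q)$ *tame* if $q\le2p$. In that case $\alpha e_{J+1}\succeq u_{p,q}$ by (5). The target $\alpha e_{J+3}$ corresponds to $p=(z,1-z)$ and $q=(1,0)$ with $z=1/(2M^2)$.

Let $\mu(p,q)$ be the vector of all sums

$$\sum_{v_1,\dots,v_r\text{ distinct}}\ \prod_{l=1}^rp_{v_l}^{i_l}q_{v_l}^{j_l},\qquad i_l+j_l\ge1,\quad\sum_l(i_l+j_l)\le L .$$

Its dimension depends only on $L$, its entries lie in $[0,1]$, and one entry is always $1$.

Suppose a linear functional vanishes on $\mu(p,q)$ for all tame pairs of all lengths. For each length, it defines a polynomial on the affine space $\sum p_v=\sum q_v=1$ that vanishes near the uniform pair, and therefore everywhere. So every $\mu(p,q)$ lies in the span of the tame ones. Fix a basis of tame pairs, depending only on $L$. The target satisfies

$$\mu(p,q)=\sum_ic_i\,\mu(p^i,q^i),$$

with $\sum c_i=1$ and with coefficients bounded in terms of $L$.

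Now condition on all label variables. The intensity of label $y$ in interval $v$ is $p_vb_y+q_vb_y'$, where $b_y$ and $b_y'$ do not depend on $(p,q)$. Neither the total intensity in $E$ nor any intensity outside $E$ depends on $(p,q)$. After averaging over the random indices, the probability of any table with at most $L$ points in $E$ is thus a fixed linear function of $\mu(p,q)$.

Except with probability $e^{-\Omega(\sqrt s)}$, there are at most $2s$ heavy labels, and at most $2\sqrt s$ of them have $\zeta_y\ne0$. The total intensity in $E$ is then $O(s|E|+\alpha\sqrt s/M)=O(1/M)$. So $E$ contains more than $L$ points with probability $O(M^{-L-1})$, and (★) applies. $\square$

Put $\alpha_*=M^{-3-(J+3)/2}$. Lemma 3(i) gives $0\rightsquigarrow\alpha_*(c_0M)^{-L}e_{J+3}$. A widening followed by a narrowing multiplies the coefficient by $c_0M$. After $L$ such rounds we reach $\alpha_*e_{J+3}$.

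Another $(J+2)/2$ widenings lead to $c_0^{(J+2)/2}M^{-7/2}e_1$. By (5), this majorizes

$$u_\star=M^{-4}\big(2\cdot\mathbf 1_{[0,1/2)}-1\big).$$

All profiles used have integral zero, so any of them can be replaced by $0$. Thus a bounded number of moves leads from $0$ to the state that equals $u_\star$ with some probability $c_1>0$ and equals $0$ otherwise. The number of moves and $c_1$ depend only on $\eta$ and $\gamma$.

Perform these moves independently on all $D$ strips at once. Replacing one strip at a time shows that each move is a garbling of the block followed by a negligible change in the law of its table.

### B.3 Making the light labels informative

Condition on the set $S$ of strips that carry $u_\star$, and let $d=|S|$. Keep the positive half of each such strip as a row, and merge everything else into one more row.

A column is now described by a point $(x,z)\in\mathbb R\times\mathbb R^S$. Its total is $Dx$, and its entry in row $k\in S$ is $(x+z_k)/2$. The columns are independent with a common law $\nu$. Light labels lie at $(\theta,0)$ and heavy labels at $(w/M,\xi_S/M^5)$.

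**Lemma 6.** *For $d\ge1$, there is another column law whose table is negligibly far from that of $\nu$ and which has the following property. In probability, the total intensity is $(1+o(1))Ds$, and the normalized intensity matrix has mutual information $\frac d{2D}\ln d+o(1)$.*

*Proof.* Let $\Delta$ be the signed measure that removes the light atom of $\nu$ and divides its mass equally among the points

$$\big(\theta,\ \theta(d\mathbf 1_{\{k\}}-\mathbf 1_S)\big),\qquad k\in S .$$

Such a point has intensity $d\theta/2$ in row $k$ and zero in the other rows of $S$. The measure $\Delta$ annihilates affine functions.

In the coordinates $(Mx,M^5z)$, the heavy atoms form a bounded product grid with $L+1$ points per axis and spacing at least $1/L$. Each has $\nu$-mass $\gtrsim\theta\epsilon$. Let $p_g$ be the tensor-product Lagrange polynomial of the grid point $g$. Its coefficients are bounded, and $\Delta$ is supported within $O(M^5\theta)=o(1)$ of the origin. Therefore

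$$\Big|\int p_g\,d\Delta\Big|=O(M^{10}\theta^2)=o(\theta\epsilon).$$

Form $\nu'$ from $\nu+\Delta$ by subtracting mass $\int p_g\,d\Delta$ at each grid point $g$. The last bound shows that $\nu'\ge0$. Interpolation shows that $\nu'$ and $\nu$ have equal moments of all degrees from $0$ to $L$.

Under both laws, column totals are at most some $\rho=O(1/M)$. Expanding the Poisson probabilities in power series bounds the distance between the two laws of a column of counts by

$$\sum_{r>L}\frac{(2\rho)^r}{r!}=O(M^{-L-1}).$$

The sum over $K$ columns is negligible.

Under $\nu'$, the grid columns have expected total intensity $O(s/M)$. By the law of large numbers, the total intensity is $(1+o(1))Ds$, and each row of $S$ has probability $1/(2D)+o(1)$. Since the number of rows is bounded,

$$H(\text{row})\to h\Big(\frac d{2D}\Big)+\frac d{2D}\ln d,\qquad H(\text{row}\mid Y)\to h\Big(\frac d{2D}\Big).\qquad\square$$

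### B.4 Closing the cycle

We have built random intensity matrices $\Lambda_0,\dots,\Lambda_{\ell-1}$ with $DR$ rows, where $\ell$ depends only on $\eta$ and $\gamma$:

- $\Lambda_0$ is the block with zero profiles, merged into its first row. Splitting this row at random recovers the strips.
- For $i<\ell-1$, a random garbling of $\Lambda_i$ has a table negligibly far from that of $\Lambda_{i+1}$.
- $\Lambda_{\ell-1}$ is given by Lemma 6, with no change when $d=0$.

For $i=\ell-1$, take the garbling that merges all rows into the first.

For each $i$, sample Poisson points from $\Lambda_i$ and pass them independently through its garbling. This gives a multiset of triples (label, old row, new row). Let $\mathsf K_i$ be its conditional law given the table of (old row, label), defined on tables of probability zero by sending all points to the first row.

Start with points sampled from $\Lambda_0$, and move them among the rows according to $\mathsf K_0,\dots,\mathsf K_{\ell-1}$ in turn. By induction, the triples at each step have their intended law up to negligible error. Every point keeps its label, and every point begins and ends in the first row. Its sequence of rows can therefore be extended with period $\ell$.

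Let $t=\lfloor a/(\ell DR)\rfloor$, which tends to infinity by the choice of $J$. Take $\ell$ cohorts of $t$ independent blocks, on disjoint sets of feature values. For a point in cohort $j$, let $A_i$ be its row at time $i+j$. Then $A_\ell=A_0$ for every point.

The number of points is $(1+o(1))\ell tDs$ in probability, and

$$\ell tDs\asymp aM^{J-3}\gg n .$$

Choose $n$ of the points uniformly without replacement, and let $N_i$ be the table of $(A_i,Y)$ on them. If there are too few points, let all $N_i$ equal one fixed table.

Fix $i$. Up to $o(1)$ in total variation, the triples $(Y,A_i,A_{i+1})$ come from an ideal model. In it, each block independently draws its intensity matrix and its garbling, and then its Poisson points. Given the intensities and garblings, and given that there are at least $n$ points, the selected triples are independent draws from a Markov chain $Y-A_i-A_{i+1}$.

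We bound the information loss of this chain. In the ideal model the total intensity is at most $2\ell tDs$ with probability $1-o(1)$, because the total count is concentrated. One cohort is at the merging step. For large $D$, each of its blocks has $d\ge c_1D/2$ with probability at least $3/4$.

By Lemma 6, with probability $1-o(1)$, at least $t/2$ of these blocks have intensity at least $Ds/2$ and mutual information at least $(c_1/5)\ln(c_1D/2)$. Each such block is a single value of $A_{i+1}$. Hence

$$I(Y;A_i)-I(Y;A_{i+1})=I(Y;A_i\mid A_{i+1})\ge\frac{c_1}{40\ell}\ln\frac{c_1D}2 .$$

Since $c_1$ and $\ell$ do not depend on $D$, we can fix $D$ so that this is at least $\delta$. It follows that

$$\mathbb P\big(\sigma(N_{i+1})\ge\sigma(N_i)\big)\le\mathrm{Err}(\sigma,n,\delta)+o(1),\qquad 0\le i<\ell .$$

Because $N_\ell=N_0$, at least one of these $\ell$ events always occurs. Thus $\mathrm{Err}(\sigma,n,\delta)\ge1/\ell-o(1)$, uniformly in $\sigma$. $\square$

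## C Proof of Theorem 3

The parameters in this appendix are chosen afresh. Suppose that along a subsequence some estimator has risk at most a fixed positive integer $\rho$. Average $G$ and the estimator over label permutations. This preserves concavity, the margin and the risk bound. We may thus assume that $G$ is symmetric, and hence Schur-concave.

Choose an integer $J\ge5$ with $(J-4)/J>1-\eta$. Put $D_0=\lceil e^{J\delta}\rceil$ and $D=D_0^{8\rho}$. Let $M$ be the largest multiple of $D$ with $2M^J\le K$, and fix $L\ge2$ with $aKM^{-L}\to0$. Extra observations can be discarded, so we may assume $n=aM^{J-4}$.

We use Le Cam's bound in the following form. If two priors each make $G(Y|A)$ constant and give sample laws at distance $o(1)$, then the two constants differ by at most $3\rho$.

Take disjoint label sets $S_1,\dots,S_J$ with $|S_j|=M^j$, and consider distributions that give mass $1/J$ to each. To *concentrate* $S_j$ means to spread its mass uniformly on a fraction $1/D$ of its labels. Let $\kappa_j$ be the infimum of the decrease in $G$ caused by concentrating $S_j$, over distributions that are flat on each of $S_j,\dots,S_J$.

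**The finest scale.** Split the support in $S_J$ into $D_0$ equal parts, and move its mass onto a uniformly chosen part. The index of the part is a feature with information $(\ln D_0)/J\ge\delta$, so a constant feature is a $\delta$-garbling of it. By symmetry and the unit margin, this operation decreases $G$ by at least $1$. Repeating it gives $\kappa_J\ge8\rho$.

**From one scale to the next.** There are a constant $m$ and vectors $b,b'\in[0,2]^m$ of mean $1$ such that

$$\sum_ib_i^d-\sum_i(b_i')^d=M^{2-d}(D^{d-1}-1),\qquad1\le d\le L.\tag{6}$$

Indeed, let $b'$ consist of $L$ distinct numbers in $(0,2)$ with mean $1$, each repeated $m/L$ times. The first $L$ power sums of these $L$ numbers have an invertible Jacobian, and the right side of (6) is at most $D$. The inverse function theorem supplies $b$ when $m$ is large.

Let $2\le j\le J$ and $x=1/(JM^{j-1})$. Choose $U\subset S_{j-1}$ of size $mM^{j-2}$. Divide $U\cup S_j$ into $M^{j-2}$ groups, each with $m$ labels from $U$ and $M^2$ labels from $S_j$. Let $q$ equal $x$ on $U$ and be flat on $S_j,\dots,S_J$. We modify it in two ways:

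- $p$ replaces the entries on $U$ in each group by $xb$;
- $p'$ replaces them by $xb'$ and also concentrates $S_j$, evenly across the groups.

By (6), $p$ and $p'$ have equal power sums up to order $L$ within every group.

Give each of $a-1$ feature values the probability $\min\{1/a,M^{j-3}/n\}$. Under the first prior, their label laws are copies of $p$, permuted uniformly and independently within every group. Under the second, they are such copies of $p'$. The last value has a fixed label law.

Each (value, group) pair has expected count at most $1/M$. Given that its count is at most $L$, the law of its labels is a symmetric polynomial of degree at most $L$ in the group's entries. It is therefore the same under both priors. The sample laws are thus within $aKM^{-L-1}=o(1)$, and Le Cam's bound gives

$$|G(p)-G(p')|\le r_j:=4\rho\max\{1,M^{J-1-j}\}.$$

Schur-concavity and the definition of $\kappa_j$ give $G(q)\ge G(p')+\kappa_j$. So passing from $q$ to $p$ decreases $G$ by at least $\kappa_j-r_j$, and leaves $S_j$ flat.

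Repeat this for $\lfloor M/m\rfloor$ disjoint choices of $U$. The resulting entries on $S_{j-1}$ lie in $[0,2x]$, so they are majorized by the concentrated vector. Hence

$$\kappa_{j-1}\ge\lfloor M/m\rfloor(\kappa_j-r_j).$$

We have $\kappa_J-r_J\ge4\rho$, and $r_j=O(M^{J-1-j})$ for $j<J$. Induction gives $\kappa_j\gtrsim M^{J-j}$, and in particular

$$\kappa_1\gtrsim M^{J-1}.\tag{7}$$

**Rare feature values.** Now let $p$ and $p'$ be any two label distributions. By the inverse function theorem, there are fixed vectors $\beta,\beta'\in(0,2)^L$ with different sums and equal power sums of orders $2,\dots,L$.

Form $\lfloor(a-1)/(2L)\rfloor$ groups of $2L$ feature values. Within each group, assign the probabilities $\beta_i/(Mn)$ and $\beta_i'/(Mn)$ in uniformly random order. Under the first prior, values of the first kind carry independent uniform permutations of $p$, and values of the second kind carry such permutations of $p'$. The second prior exchanges $p$ and $p'$. One further value, with a fixed label law, takes the remaining mass.

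Condition on a group containing a given number of observations, at most $L$. The probability of prescribed values and labels is proportional to

$$\sum_{v_1,\dots,v_r\text{ distinct}}\ \prod_l\pi_{v_l}^{d_l}\psi_l(v_l).$$

Here $\pi_v$ runs over the $2L$ probabilities, $d_l$ is the count of the $l$th observed value, and $\psi_l(v)$ is the probability of its label sequence under the randomly permuted law attached to $v$.

By inclusion–exclusion, this is a polynomial in the sums $\sum_v\prod_{l\in B}\pi_v^{d_l}\psi_l(v)$ over nonempty $B\subset[r]$. Each such sum is unchanged when $p$ and $p'$ are exchanged. If its total exponent is at least $2$, this follows from the equal power sums. If the exponent is $1$, it follows because $\psi_l\equiv1/K$.

The sample laws are therefore within $a(4L/M)^{L+1}=o(1)$. The values of $G(Y|A)$ under the two priors differ by order $\frac a{Mn}|G(p)-G(p')|$. Le Cam's bound gives

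$$|G(p)-G(p')|\lesssim Mn/a=M^{J-3}$$

for all $p$ and $p'$. This contradicts (7). $\square$
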